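# The worst viewing distribution in single-particle cryo-electron microscopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment, no distribution of the group elements is harder than the uniform one, because the observations can be re-randomized. In single-particle cryo-electron microscopy (cryo-EM), the tomographic projection rules this out. Existing guarantees for the method of moments treat uniform or generic viewing distributions, and leave open whether some other distribution is worse.

We show that, for structures of bandlimit $L$, the uniform distribution is a worst case among all distributions with at least $L+1$ viewing axes. With fewer axes, recovery is impossible even from known orientations. First, we prove that the ambiguity of the second moment is largest precisely for the distributions that agree with the uniform one up to degree $2L$. Second, we show that sparse structures are determined by the second moment under an arbitrary unknown distribution, at asymptotically the same optimal sparsity level as under the uniform one. Third, we prove that three moments determine a generic structure under every such distribution, so that $n=\omega(\sigma^6)$ images suffice. Nine radial shells are enough if the distribution is known. If it is unknown, and even if it depends on the structure, $O(L)$ shells are enough.

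## 1. Introduction

This paper studies how the distribution of viewing directions affects the sample complexity of cryo-EM. Each observation has the form
$$y=\mathcal T(g^{-1}\cdot f)+\varepsilon,\qquad g\in \mathrm{SO}(3),\tag{1.1}$$
where $f$ is a three-dimensional structure, $g$ is a random rotation, $\mathcal T$ is the tomographic projection, and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. As in [6], the Fourier transform of $f$ is sampled on $R$ spherical shells and has bandlimit $L$ on each. Thus, $f$ has $N=R(L+1)^2$ coefficients. The goal is to estimate $f$, up to rotation and reflection, from $n$ observations as $\sigma\to\infty$.

**The worst distribution.** Without $\mathcal T$, the model is an instance of multi-reference alignment. There, applying a uniformly random group element to each observation reduces any distribution to the uniform one. Bendory and Edidin [6] recall this argument and caution that its conclusion need not hold for cryo-EM. Indeed, an image can be rotated in its plane, but its viewing direction cannot be changed. We ask whether the conclusion holds nevertheless: *can a viewing distribution make cryo-EM harder than the uniform distribution does?*

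Results for generic distributions do not answer this question, since they say nothing about the exceptional ones. Moreover, preferred orientations are caused by the molecule itself, so the distribution is neither known nor independent of $f$.

**Sample complexity and previous work.** In the high noise regime, the sample complexity is $n=\omega(\sigma^{2d})$, where $d$ is the number of moments needed to determine the structure [2, 4]. Under the uniform distribution, the second moment determines $f$ up to the group $H=\prod_{\ell=0}^L\mathrm O(2\ell+1)$ [11, 6]. For $R=2L+1$, this ambiguity is resolved if $f$ is a generic $K$-sparse vector in a generic basis with $K\lessapprox N/3$ [6]. The bound was improved to $K\lessapprox 2N/3$ in [5]. Without a prior, three moments determine a generic structure up to finitely many orbits [4, 9]. Uniqueness was recently proved under a shell-separation assumption [3].

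Non-uniform distributions are known to help in several settings [1, 13]. The second moment suffices for generic distributions in the unprojected model [7]. It also suffices in cryo-EM given two datasets, one uniform and one with a generic low-pass distribution [12]. We are not aware of a result for these band-limited models that covers all distributions.

**Main contributions.** We answer the question for both the second and the third moments.

**Theorem 1.1 (Informal).** *Let $L\ge3$. If the images are taken along at most $L$ axes, then no structure is identifiable. For every other viewing distribution, the following hold.*

1. *The ambiguity of the second moment has dimension at most $\dim H$. For generic structures with $R\geq 2L+2$, equality holds exactly when the distribution agrees with the uniform one up to degree $2L$.*
2. *If $R\ge 2L+1$, the second moment determines a generic $K$-sparse structure in a generic basis for $K\le N-\dim H-O(L^2)$, even if the distribution is unknown.*
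3. *Three moments determine a generic structure up to $\mathrm O(3)$. This holds for $R\ge9$ if the distribution is known, and for $R\ge\min\{(L+1)^2,120L\}$ if it is unknown.*

When the distribution is unknown, one generic set of structures works for all distributions simultaneously.

**Organization of the paper.** Section 2 describes the moments under an arbitrary distribution. Section 3 studies the second moment and sparse structures (Theorems 3.1 and 3.2). Section 4 studies the third moment (Theorems 4.1 and 4.2) and derives the sample complexity. Section 5 discusses open problems. The appendix contains a combinatorial lemma.

## 2. The moments under an arbitrary viewing distribution

### 2.1. Mathematical model

Let $V_\ell$ be the space of real homogeneous harmonic polynomials of degree $\ell$ on $\mathbb R^3$. Set
$$\mathcal P_m=V_0\oplus\dots\oplus V_m,\qquad \mathcal P=\mathcal P_L,\qquad D=\dim\mathcal P=(L+1)^2 .$$
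We view $u\in\mathcal P$ as a function on the sphere and write $u_\ell$ for its component in $V_\ell$. A structure is a tuple of shells $f=(f[1],\dots,f[R])\in\mathcal P^R$. (The odd components of the Fourier transform of a real volume are imaginary, and we divide them by $i$.) Let $A_\ell$ be the $(2\ell+1)\times R$ matrix with columns $f[r]_\ell$.

By the Fourier Slice Theorem, a clean image consists of the restrictions of the shells to a great circle. The restriction of $u$ has Fourier coefficients
$$\hat u_m(g)=\frac1{2\pi}\int_0^{2\pi}u\big(g(\cos\varphi,\sin\varphi,0)^T\big)e^{-im\varphi}\,d\varphi .$$
The *viewing axis* is $\nu=\pm ge_3\in\mathbb{RP}^2$.

We may apply a uniformly random in-plane rotation or reflection to every image, and we assume this has been done. This only discards information, so our recovery theorems apply to any distribution on $\mathrm{SO}(3)$. The law of $g$ is now specified by the law $\mu$ of $\nu$, which we call the *viewing distribution*. Applying an element of $\mathrm O(3)$ to both $f$ and $\mu$ does not change the law of the images.

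The second and third moments consist of the values, on the shells of $f$, of the real multilinear forms
$$Q_m(u,v)=\mathbb E[\hat u_m\hat v_{-m}],\qquad \Theta_{ab}(u,v,w)=\mathbb E[\hat u_a\hat v_b\hat w_{-a-b}],$$
where $m,a,b\geq0$ and $m,a+b\le L$. Each $Q_m$ is symmetric and positive semidefinite. Primes denote the corresponding objects for a second distribution $\mu'$.

The function $\hat u_m$ has bandlimit at most $\deg u$ on $\mathrm{SO}(3)$. Hence, *each value of $Q_m$ or $\Theta_{ab}$ is the $\mu$-integral of an even polynomial in $\nu$, whose degree is at most the sum of the degrees of the arguments.* In particular, the second moment depends on $\mu$ through $q_2$ parameters, and the two moments together through at most $q_3$ parameters, where
$$q_2=L(2L+3),\qquad q_3=\tfrac92L(L+1).$$
By Carathéodory's theorem, the possible parameter vectors form a compact semi-algebraic set. Two distributions *agree up to degree $d$* if they give the same integral to all even polynomials of degree at most $d$.

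We call $\mu$ *admissible* if its support contains at least $L+1$ axes. This condition is necessary for recovery. If the support is $\{\nu_1,\dots,\nu_j\}$ with $j\le L$, then any multiple of $\prod_i(\nu_i\cdot x)$ can be added to a shell without changing any image.

### 2.2. The top frequency

Let $\zeta=\frac12(1,-i,0)^T$. Since $(\cos\varphi,\sin\varphi,0)^T=e^{i\varphi}\zeta+e^{-i\varphi}\bar\zeta$, we have
$$\hat u_m(g)=u_m(g\zeta)\qquad\text{for }u\in\mathcal P_m.\tag{2.1}$$
In particular, $\hat u_m$ depends only on the components of $u$ of degree at least $m$.

The points $[g\zeta]$ fill the complex conic $x_1^2+x_2^2+x_3^2=0$. We identify $V_m$ with the degree-$m$ part of $\mathbb R[x_1,x_2,x_3]/(x_1^2+x_2^2+x_3^2)$, and write $*$ for the product in this ring. After complexification, $V_m$ is the space of binary forms of degree $2m$, and $*$ is their usual product. Thus, there are no zero divisors, and $V_a*V_b$ spans $V_{a+b}$.

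Let $G_m$ be the restriction of $Q_m$ to $V_m$. By (2.1),
$$\Theta_{ab}(u,v,w)=G_{a+b}(u_a*v_b,\,w_{a+b})\qquad\text{for }u\in\mathcal P_a,\ v\in\mathcal P_b,\ w\in\mathcal P_{a+b}.\tag{2.2}$$

**Lemma 2.1.**

1. *$G_m$ is positive definite if and only if the support of $\mu$ contains at least $m+1$ axes.*
2. *The trace of $Q_m$ on $V_\ell$ does not depend on $\mu$. Up to a factor depending only on $\ell$, it is the $m$-th Fourier coefficient of $P_\ell(\cos\varphi)$, where $P_\ell$ is the Legendre polynomial.*
3. *If $G_L=G'_L$, then $\mu$ and $\mu'$ agree up to degree $2L$.*

*Proof.* We have $G_m(p,p)=0$ exactly when $p$ vanishes at the two points of the conic on the line $\nu\cdot x=0$, for every $\nu$ in the support. Distinct axes give disjoint pairs, and a non-zero $p\in V_m$ has at most $2m$ zeros on the conic. Conversely, a product of $m$ real linear forms can vanish on any $m$ pairs. This proves (1).

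Part (2) follows from the addition theorem for spherical harmonics, restricted to a great circle.

For (3), consider the linear map $p\otimes p\mapsto|p(g\zeta)|^2$ from $\mathrm{Sym}^2V_L$ to the even polynomials in $\nu$ of degree at most $2L$. It is injective, because the monomials $z^j\bar z^k$ in a coordinate $z$ on the conic are linearly independent. Both spaces have dimension $(L+1)(2L+1)$, so the map is onto. ∎

For admissible $\mu$, it follows that $\deg u$ is the largest $m$ with $Q_m(u,u)\neq0$, and that $\sum_mQ_m$ is positive definite.

**Remark 2.2.** Suppose that $\mu$ is admissible, $\operatorname{rank}A_L=2L+1$, and $(f',\mu')$ has the same second moment as $(f,\mu)$. Then $A_L'^TG'_LA'_L=A_L^TG_LA_L$ has rank $2L+1$. Hence, $\mu'$ is admissible as well.

### 2.3. Generic structures

A property holds for a *generic* structure if it holds outside a proper algebraic subset. We count dimensions using transcendence degrees. Fix bases of the $V_\ell$ and a countable field $k_0\subset\mathbb R$ over which the dependence of $Q_m$ and $\Theta_{ab}$ on the parameters of $\mu$ is defined. Let $k_0(\mu)$ be the field generated by these parameters.

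The *defect* of a tuple of real numbers over a field $k$ is its length minus its transcendence degree over $k$. A tuple is *generic over $k$* if its defect is zero. We use the following standard facts, where $k\subset\mathbb R$ is countable.

- The dimension of a semi-algebraic set defined over $k$ is the largest transcendence degree of its points over $k$.
- A point on a variety of codimension $c$ defined over $k$ has defect at least $c$.
- A tuple of shells of defect $\delta$ becomes generic after deleting at most $\delta$ shells, namely those that are not generic over their predecessors.

All exceptional sets below are semi-algebraic by the Tarski–Seidenberg theorem. It therefore suffices to treat structures that are generic over the relevant field of definition.

**Lemma 2.3.** *Let $\mu$ be admissible and $k\supset k_0(\mu)$. If $j>2L$ and $(u^1,\dots,u^j)\in\mathcal P^j$ has defect at most $\delta$ over $k$, then*
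$$E=\{e\in\mathcal P: Q_m(u^i,e)=0\text{ for all }i,m\}$$
*has dimension at most $\delta/(j-2L)$.*

*Proof.* Define $\Pi_m:\mathcal P\to V_m$ by $G_m(\Pi_mu,p)=Q_m(u,p)$ for $p\in V_m$. Then $\Pi_mu-u_m$ depends only on the components of degree greater than $m$. Thus, $\bigoplus_m\Pi_m$ is an automorphism of $\mathcal P$ defined over $k$.

Let $c_m$ be the codimension of $\operatorname{span}_i\Pi_mu^i$ in $V_m$. If $e\in E$ has degree $m$, then $e_m$ is $G_m$-orthogonal to this span. Hence, $\dim E\le\sum_m c_m$. The $(2m+1)\times j$ matrices of rank at most $2m+1-c_m$ have codimension $c_m(j-2m-1+c_m)\ge c_m(j-2L)$. Summing over $m$ gives $(j-2L)\sum_mc_m\le\delta$. ∎

## 3. The second moment and its ambiguities

### 3.1. The dimension of the ambiguity

Let $\mathcal F_\mu(f)$ be the set of structures with the same second moment as $f$ under $\mu$. For the uniform distribution it is the orbit $Hf$ [6]. For generic $f$ and $R\ge2L+1$, this orbit has dimension
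$$h=\dim H=\sum_{\ell=0}^L\ell(2\ell+1).$$

**Theorem 3.1.** *Let $\mu$ be admissible.*

1. *For every $R$ and every $f\in\mathcal P^R$, we have $\dim\mathcal F_\mu(f)\le h$.*
2. *Let $L\ge2$ and $R\ge2L+2$. For generic $f$, equality holds if and only if $\mu$ agrees with the uniform distribution up to degree $2L$.*

*Proof.* Fix $A_{m+1},\dots,A_L$. Since $G_m$ is positive definite, completing the square gives
$$\big(Q_m(f[r],f[r'])\big)_{r,r'}=(A_m+C)^TG_m(A_m+C)+C',$$
where $C$ and $C'$ depend only on the fixed matrices. The left side therefore determines $A_m+C$ up to the orthogonal group of $G_m$, which has dimension $m(2m+1)$. Descending from $m=L$ to $m=0$ proves (1).

In (2), the condition on $\mu$ is sufficient because it makes the $Q_m$ equal to those of the uniform distribution. For necessity, suppose that $f$ is generic over $k=k_0(\mu)$ and $\dim\mathcal F_\mu(f)=h$.

*Step 1: the ambiguity comes from a group.* Choose $f'\in\mathcal F_\mu(f)$ of transcendence degree $h$ over $k(f)$. Then $(f,f')$ has transcendence degree $N+h$ over $k$. By (1), $f$ has transcendence degree at most $h$ over $k(f')$, so $f'$ is generic over $k$.

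Let $k_1$ be generated over $k$ by the first $2L+1$ shells of $f$ and $f'$. Consider the equations
$$Q_m(f'[r],u')=Q_m(f[r],u),\qquad r\le2L+1,\quad 0\le m\le L.$$
By Lemma 2.3, their left sides form an injective linear function of $u'$. A left inverse gives a linear map $T:\mathcal P\to\mathcal P$, defined over $k_1$, such that $f'[r]=Tf[r]$ for all $r$. In particular, $k(f,f')=k_1(f)$.

By (1), $k_1$ has transcendence degree at most $(2L+1)D+h$ over $k$. The remaining shells of $f$ must therefore be generic over $k_1$. Since $Q_m(Tu,Tu)=Q_m(u,u)$ holds at $u=f[R]$, it holds identically. Thus, $T$ belongs to the group $\mathcal G$ of linear maps preserving every $Q_m$. This group is defined over $k$, and $f'=Tf$, so $\dim\mathcal G\ge h$.

Let $W_\ell$ be the orthogonal complement of $\mathcal P_{\ell-1}$ in $\mathcal P_\ell$ with respect to $\sum_mQ_m$. The group $\mathcal G$ preserves degrees, so it lies in $\prod_\ell\mathrm O(W_\ell)$. By dimension, it contains $\prod_\ell\mathrm{SO}(W_\ell)$. It follows that the $W_\ell$ are mutually orthogonal for every $Q_m$, and that
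$$Q_{\ell-2}=\kappa_\ell Q_\ell\quad\text{on }W_\ell,\qquad 2\le\ell\le L,\tag{3.1}$$
for some scalars $\kappa_\ell$.

*Step 2: degree two.* Let $u\in W_2$ have top component $x^TXx$, where $X$ is symmetric and traceless. Then $\hat u_0$ equals $-\frac12\nu^TX\nu$ plus a constant. It has mean zero because $Q_0(u,1)=0$. A computation in the frame $g$ gives
$$16|\hat u_2|^2=2\operatorname{tr}X^2-4|X\nu|^2+(\nu^TX\nu)^2.$$
Hence, (3.1) says that, for some $\kappa$ and all such $X$,
$$\operatorname{Var}(\nu^TX\nu)=\kappa\,\mathbb E\big[2\operatorname{tr}X^2-4|X\nu|^2+(\nu^TX\nu)^2\big].\tag{3.2}$$

Choose coordinates in which $\mathbb E\nu\nu^T=\operatorname{diag}(m_1,m_2,m_3)$, and put $p_{ij}=\mathbb E\nu_i^2\nu_j^2$. Let $\{i,j,l\}=\{1,2,3\}$. Taking $X=e_ie_j^T+e_je_i^T$ gives
$$p_{ij}=\kappa(m_l+p_{ij}).$$
For traceless $X=\operatorname{diag}(t_1,t_2,t_3)$, the two sides of (3.2) are
$$\sum_{i<j}(m_im_j-p_{ij})(t_i-t_j)^2\qquad\text{and}\qquad\kappa\sum_{i<j}(m_l-p_{ij})(t_i-t_j)^2 .$$
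The three squares are linearly independent, so $m_im_j-p_{ij}=\kappa(m_l-p_{ij})$. Adding the two identities gives $m_im_j=2\kappa m_l$.

If $\kappa=0$, then $\mu$ is supported on one axis, which is excluded. Otherwise, $2\kappa m_l^2=m_1m_2m_3$ for every $l$, so $m_1=m_2=m_3$. Thus, $\mu$ agrees with the uniform distribution up to degree two.

*Step 3: induction.* Suppose they agree up to degree $2\ell-2$, where $2\le\ell\le L$. On $V_\ell\times\mathcal P_{\ell-1}$, the forms $Q_m$ involve only even polynomials of degree at most $2\ell-2$. They vanish there, as in the uniform case, so $W_\ell=V_\ell$.

The coefficient of $e^{i(\ell-2j)\varphi}$ in $P_\ell(\cos\varphi)$ is $4^{-\ell}\binom{2j}{j}\binom{2\ell-2j}{\ell-j}$. Taking traces in (3.1) therefore gives $\kappa_\ell=\ell/(2\ell-1)$.

Now complexify (3.1) and take $u=(\eta\cdot x)^\ell$, where $\eta\in\mathbb C^3$ and $\eta\cdot\eta=0$. Its restriction to the great circle is $(\alpha e^{i\varphi}+\beta e^{-i\varphi})^\ell$ with $4\alpha\beta=-(\eta\cdot\nu)^2$. Thus,
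$$Q_\ell(u,u)=\mathbb E(\alpha\beta)^\ell,\qquad Q_{\ell-2}(u,u)=\ell^2\,\mathbb E(\alpha\beta)^\ell .$$
Since $\ell^2\ne\kappa_\ell$, we obtain $\mathbb E(\eta\cdot\nu)^{2\ell}=0$. These powers span the spherical harmonics of degree $2\ell$, which completes the induction. ∎

### 3.2. Recovery of sparse structures

A structure is *$K$-sparse* in a given basis if at most $K$ of its coefficients are non-zero. Once Theorem 3.1 is available, the next result follows from a transversality argument of the kind used in [6, 5].

**Theorem 3.2.** *Let $R\ge2L+1$ and $1\le K\le N-h-2q_2-2$. For a generic orthonormal basis of $\mathcal P^R$, a generic $K$-sparse structure $f$ has the following property. Let $\mu$ be any admissible distribution, $\mu'$ any distribution, and $f'$ any $K$-sparse structure. If $(f,\mu)$ and $(f',\mu')$ have the same second moment, then $f'=\pm f$.*

*Proof.* Fix a $K$-sparse unit vector $x\in\mathbb R^N$. Let $\Psi\in\mathrm O(N)$ be Haar distributed, and put $f=\Psi x$. Almost surely, $\operatorname{rank}A_L=2L+1$. Let $Y$ be the set of all $f'$, sparse or not, that match $f$ for some admissible $\mu$ and some $\mu'$. By Remark 2.2 and Theorem 3.1(1), $\dim Y\le h+2q_2$.

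Project $Y\setminus\mathbb Rf$ onto $f^\perp$ and normalize. This gives a subset of the sphere $S^{N-2}$ of dimension at most $h+2q_2$. Doing the same with the $K$-sparse structures gives a set of dimension at most $K-1$. Conditionally on $f$, the first set is fixed and the second is moved by a Haar distributed element of $\mathrm O(N-1)$. Their dimensions add up to less than $N-2$, so they are almost surely disjoint.

Hence, every sparse $f'\in Y$ has the form $cf$. Since $A_L$ has full row rank, $c^2G'_L=G_L$. Lemma 2.1(2) gives $c^2=1$.

The exceptional pairs $(\Psi,x)$ thus form a semi-algebraic set of measure zero, for each support. The theorem follows from Fubini's theorem. ∎

**Remark 3.3 (Optimality).** Under the known uniform distribution, the second moments form a set of dimension $N-h$, so generic recovery fails for $K>N-h$. Allowing an arbitrary unknown distribution therefore costs only $O(L^2)$ coefficients, while $N\geq2L^3$. For $R=2L+1$, both thresholds are $(2/3+o(1))N$.

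## 4. Recovery from the third moment

### 4.1. Main results

Throughout this section $L\ge3$, and we impose no prior on the structure.

**Theorem 4.1 (Known distribution).** *Let $\mu$ be admissible and $R\ge9$. For a generic $f\in\mathcal P^R$, every structure with the same second and third moments under $\mu$ belongs to $\mathrm O(3)f$.*

**Theorem 4.2 (Unknown distribution).** *Let $R\ge\min\{(L+1)^2,120L\}$. A generic $f\in\mathcal P^R$ has the following property. Let $\mu$ be any admissible distribution, $\mu'$ any distribution, and $f'$ any structure. If $(f,\mu)$ and $(f',\mu')$ have the same second and third moments, then $f'\in\mathrm O(3)f$.*

**Corollary 4.3.** *Assume that a bound on $\|f\|$ is given. Under the conditions of either theorem, $f$ can be consistently estimated up to $\mathrm O(3)$ from $n=\omega(\sigma^6)$ images. Under the conditions of Theorem 3.2, it can be consistently estimated up to sign from $n=\omega(\sigma^4)$ images.*

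*Proof.* After removing the known noise bias, the empirical moments of order at most $d$ have variance $O(\sigma^{2d}/n)$. Choose a feasible structure and distribution whose moments are closest to them. The feasible set is compact and the moments are continuous, so uniqueness implies consistency. ∎

Under the uniform distribution, two moments do not determine a generic structure, and the order $\sigma^6$ is necessary [2, 4]. Thus, in the ranges of $R$ above, the uniform distribution attains the largest exponent.

### 4.2. Strategy and remarks on the proof

Equality of moments says that the assignment $f[r]\mapsto f'[r]$ preserves the forms $Q_m$ and $\Theta_{ab}$ on the span of the shells. If this span is nearly all of $\mathcal P$, then (2.2) forces the assignment to come from $\mathrm O(3)$ (Proposition 4.5).

The difficulty is that the span has dimension at most $R$, while $\mathcal P$ has dimension $(L+1)^2$. We show that for generic $f$ the assignment extends to a nearly full subspace. For a known distribution, we use the familiar principle that additional generic measurements eliminate a small family of spurious solutions [14]. For an unknown distribution, the family has too many parameters for this, and we exploit multilinearity instead. That step is similar in spirit to bounding the slice rank of a tensor by its geometric rank [8].

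### 4.3. Linear maps that preserve the moments

**Lemma 4.4.** *Let $a,b\ge1$ and $c=a+b$. Let $T_a,T_b,T_c$ be invertible linear maps of the complexifications of $V_a,V_b,V_c$ such that $T_c(p*p')=T_ap*T_bp'$. Then all three are scalar multiples of the action of one element $\gamma\in\mathrm{SO}(3,\mathbb C)$. Each of the maps determines $\gamma$. If they are real, so are $\gamma$ and the scalars.*

*Proof.* For a functional $\phi$ on $V_c\otimes\mathbb C$, the form $\phi(p*p')$ is given by a Hankel matrix. It has rank one exactly when $\phi$ is a non-zero multiple of evaluation at a point of the conic [10, Lecture 9]. Hence, the transpose of $T_c$ preserves the rational normal curve of evaluations.

The automorphism group of this curve is $\mathrm{PGL}(2,\mathbb C)=\mathrm{SO}(3,\mathbb C)$. After composing with an element of this group, we may assume that the curve is fixed pointwise. Evaluating the assumed identity at each point shows that the transposes of $T_a$ and $T_b$ also fix their curves pointwise. A linear map fixing a rational normal curve pointwise is scalar.

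Finally, $\gamma$ is determined by its action on the conic. If the maps are real, this gives $\gamma=\bar\gamma$. ∎

**Proposition 4.5.** *Let $\mu$ be admissible and $\mu'$ arbitrary. Let $B\subset\mathcal P$ be a subspace of codimension $s$ that projects onto $V_L$, where $L\ge8s+3$. Suppose that a linear map $T:B\to\mathcal P$ satisfies*
$$Q'_m(Tu,Tv)=Q_m(u,v),\qquad \Theta'_{ab}(Tu,Tv,Tw)=\Theta_{ab}(u,v,w)\tag{4.1}$$
*for all $u,v,w\in B$ and all indices. Then $T$ is the restriction of an element of $\mathrm O(3)$.*

*Proof.* By Remark 2.2, $\mu'$ is admissible, so $T$ preserves degrees. Let $S$ be the set of $a\in\{1,\dots,L\}$ for which $B\cap\mathcal P_a$ projects onto $V_a$. It contains $L$ and omits at most $s$ elements.

For $a\in S$, define $T_a:V_a\to V_a$ by $u_a\mapsto(Tu)_a$ for $u\in B\cap\mathcal P_a$. This map is well defined and is an isometry from $G_a$ to $G'_a$. If $a$, $b$ and $c=a+b$ belong to $S$, then (2.2) and (4.1) give
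$$G'_c(T_ap*T_bp',\,T_cw)=G_c(p*p',w)=G'_c\big(T_c(p*p'),\,T_cw\big)$$
for all $w\in V_c$. Therefore, $T_c(p*p')=T_ap*T_bp'$.

By Lemma 4.4 and Lemma A.1(1), there is a single $\gamma\in\mathrm{SO}(3)$ with $T_a=\lambda_a\gamma$ for all $a\in S$. The forms $G_a$ and $G'_a$ have the same trace, so $\lambda_a=\pm1$. By Lemma A.1(3), $\lambda_a=\epsilon^a$ for a sign $\epsilon$. Apply the inverse of $\epsilon\gamma\in\mathrm O(3)$ to both $T$ and $\mu'$. We may then assume that every $T_a$ is the identity. In particular, $G'_L=G_L$, so $\mu$ and $\mu'$ agree up to degree $2L$.

Suppose that $e=Tu-u\neq0$ for some $u\in B$, and let $c=\deg e$. We use Lemma A.1(2).

If $c\ge2s+2$, write $c=a+b$ with $a,b\in S$. Take $v\in B\cap\mathcal P_a$ and $w\in B\cap\mathcal P_b$. Then
$$\Theta_{ab}(v,w,u)=\Theta'_{ab}(Tv,Tw,Tu)=\Theta'_{ab}(v,w,Tu)=\Theta_{ab}(v,w,Tu).$$
The second equality follows from (2.1). The third holds because the degrees add up to at most $2L$. Thus, $G_c(v_a*w_b,e_c)=0$. These products span $V_c$, so $e_c=0$, a contradiction.

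If $c\le2s+1$, choose $b\le2s+1$ with $b,b+c\in S$. Take $v\in B\cap\mathcal P_b$ and $w\in B\cap\mathcal P_{b+c}$. Since $2b+c\le6s+3\le L$, the same argument gives
$$0=\Theta_{cb}(e,v,w)=G_{b+c}(e_c*v_b,\,w_{b+c}).$$
Hence, $e_c*V_b=0$, and again $e_c=0$. ∎

### 4.4. The differential of the moment map

Fix an admissible $\mu$. Let $\Sigma_j\subset(\mathcal P\otimes\mathbb C)^j$ be the algebraic cone on which the differential of the map from $j$ shells to their second and third moments has kernel of dimension greater than three. We bound it by degenerating to a model in which frequency marching, as in [4], is possible.

**Lemma 4.6.**

1. *For $j\ge3$, the cone $\Sigma_j$ is a proper subvariety.*
2. *For a generic triple $(u^1,u^2,u^3)$, the linear map $e\mapsto\big(Q_m(u^r,e),\,\Theta_{ab}(u^r,u^{r'},e)\big)_{m,a,b,r,r'}$ is injective.*
3. *If $L\ge5s+3$ and $j>2L$, then $\Sigma_j$ has codimension at least $(s+1)(j-2L)$.*

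*Proof.* Multiply the degree-$\ell$ component of every argument by $t^\ell$. Then divide $Q_m$ by $t^{2m}$ and $\Theta_{ab}$ by $t^{2(a+b)}$. The resulting forms are polynomial in $t$. For $t\ne0$ they are equivalent to the original forms, and at $t=0$ they are
$$G_m(u_m,v_m),\qquad G_{a+b}(u_a*v_b,\,w_{a+b}).\tag{4.2}$$
The rank of a matrix is lower semicontinuous, and the dimension in a closed family of complex cones is upper semicontinuous. It therefore suffices to prove the lemma for (4.2).

For (1) and (2), take the first three shells to have degree-$\ell$ components
$$\operatorname{Re}(x_1+ix_2)^\ell,\qquad\operatorname{Im}(x_1+ix_2)^\ell,\qquad x_3^\ell$$
in the quotient ring. These span $V_0$ and $V_1$. For $c\ge2$, the products of their components of positive degrees $a+b=c$ span $V_c$, because the elements $(x_1\pm ix_2)^ax_3^{c-a}$, $0\le a\le c$, span its complexification. This proves (2).

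Let $\dot f$ be in the kernel of the differential at such a point. The $G_0$ equations force its degree-zero part to vanish. The $G_1$ equations confine the degree-one part of its first three shells to a space of dimension three. If that part vanishes, the same equations give $\dot A_1=0$. The spanning property then gives $\dot A_c=0$ for all $c\ge2$, by induction. This proves (1).

For (3), let $S$ be the set of $a\in\{1,\dots,L\}$ for which $A_a$ has full row rank. Outside a variety of codimension at least $(s+1)(j-2L)$, the set $S$ omits at most $s$ elements. We show that the kernel then has dimension at most three.

For $a\in S$, the equation $\dot A_a^TG_aA_a+A_a^TG_a\dot A_a=0$ implies $\dot A_a=\xi_aA_a$, where $\xi_a$ is $G_a$-skew and hence traceless. For $a,b,a+b\in S$, the cubic equations give
$$\xi_{a+b}(p*p')=\xi_ap*p'+p*\xi_bp'.$$
Exponentiate and apply Lemma 4.4. Since the three maps are traceless, they are induced by one element $\xi\in\mathfrak{so}(3,\mathbb C)$. By Lemma A.1(1), $\xi$ is the same for all $a\in S$.

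Suppose that $\xi=0$. By Lemma A.1(2), every $c\in\{0,\dots,L\}$ is a sum or a difference of two elements of $S$. The corresponding cubic equations give $\dot A_c=0$, as at the end of the proof of Proposition 4.5. Thus, the kernel embeds in $\mathfrak{so}(3,\mathbb C)$. ∎

Suppose now that $(f,\mu)$ and $(f',\mu')$ have the same second and third moments. For a set $I$ of shell indices, let $f[I]$ be the corresponding subtuple, and put
$$k=k_0(\mu,\mu'),\qquad k_I=k(f[I],f'[I]).$$

**Lemma 4.7.** *Suppose that $f$ has defect at most $\delta$ over $k$ and $f[I]\notin\Sigma_{|I|}$. Then $f'[I]$ has defect at most $\delta+3$ over $k$, and $f[I^c]$ has defect at most $\delta+3$ over $k_I$.*

*Proof.* The fiber of the moment map through $f[I]$ is defined over $k(f'[I])$, and its tangent space at $f[I]$ has dimension at most three. So $f[I]$ has transcendence degree at most three over that field. Therefore,
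$$D|I|-\delta\le\operatorname{trdeg}_kk_I\le\operatorname{trdeg}_kk(f'[I])+3\le D|I|+3 .$$
The first two inequalities give the first claim. The upper bound $D|I|+3$, together with $\operatorname{trdeg}_kk_I(f)\ge DR-\delta$, gives the second. ∎

### 4.5. Proof of Theorem 4.1

Here $\mu'=\mu$. Let $f$ be generic over $k=k_0(\mu)$. By Lemma 4.6(1), Lemma 4.7 applies with $\delta=0$ whenever $|I|\ge3$. Applying it to all shells shows that $f'$ has defect at most three. Hence, there is a set $I$ of three indices such that $f'[I]$ is generic over $k$.

Consider the equations
$$Q_m(f'[r],u')=Q_m(f[r],u),\qquad\Theta_{ab}(f'[r],f'[r'],u')=\Theta_{ab}(f[r],f[r'],u),$$
for $r,r'\in I$. By Lemma 4.6(2), their left sides form an injective linear function of $u'$. A left inverse gives a linear map $T:\mathcal P\to\mathcal P$, defined over $k_I$, with $f'[r]=Tf[r]$ for every $r$.

There are at least six shells of $f$ outside $I$, and their defect over $k_I$ is at most three. So three of them are jointly generic over $k_I$. The identities (4.1) are defined over $k_I$ and hold on this triple. They therefore hold on all of $\mathcal P$. Proposition 4.5 with $s=0$ completes the proof. ∎

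### 4.6. Proof of Theorem 4.2

Let $f$ be generic over $k_0$, and let $\mu,\mu',f'$ be as in the theorem. By Remark 2.2, $\mu'$ is admissible.

Put $z_r=(f[r],f'[r])\in\mathcal P\oplus\mathcal P$, and let $Z$ be the span of the $z_r$. A *difference form* is obtained by evaluating $Q_m$ or $\Theta_{ab}$ on the first summand and subtracting its primed counterpart on the second. All difference forms are defined over $k$ and vanish on $Z$.

Both $\sum_mQ_m$ and $\sum_mQ'_m$ are positive definite. Hence, any subspace on which all difference forms vanish is the graph of a linear map satisfying (4.1). By Proposition 4.5, it suffices to find such a subspace that contains $Z$ and whose first projection has codimension at most $(L-3)/8$. This projection automatically maps onto $V_L$, because $A_L$ has full row rank.

If $R\ge(L+1)^2$, the shells of $f$ span $\mathcal P$, and we take $Z$ itself. We may thus assume $120L\le R<(L+1)^2$, so that $L\ge118$.

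*Step 1: bounding the defects.* The defect of $f$ is at most $q_3$ over $k_0(\mu)$, and at most $2q_3$ over $k$. Let $|I|\ge26L$. Lemma 4.6(3) with $s=\lfloor(L-3)/5\rfloor$ gives
$$\operatorname{codim}\Sigma_{|I|}\ge\tfrac{24}5L(L-2)>q_3 .$$
Since $\Sigma_{|I|}$ is defined over $k_0(\mu)$, it does not contain $f[I]$. Lemma 4.7 therefore applies, and both defects in its conclusion are at most
$$\tau=2q_3+3\le9.2L^2 .$$

*Step 2: a decreasing family of subspaces.* Let $\mathcal B_I$ be the smallest subspace of $\mathcal P\oplus\mathcal P$ that is defined over $k_I$ and contains $z_r$ for all $r\notin I$. If $I\subset J$, then $\mathcal B_J\subset\mathcal B_I$.

Let $c$ be the codimension of the first projection of $\mathcal B_I$. Every shell of $f$ outside $I$ satisfies $c$ independent linear equations over $k_I$. By Step 1, $c(R-|I|)\le\tau$ when $|I|\geq 26L$. Consequently,
$$c\le\frac{\tau}{92L}\le0.1L\quad\text{and}\quad\dim\mathcal B_I\ge D-0.1L\qquad\text{if }26L\le|I|\le28L.\tag{4.3}$$

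Now fix $I_0$ of size $26L$. Every $(u,u')\in\mathcal B_{I_0}$ satisfies
$$Q_m(f[r],u)=Q'_m(f'[r],u')\qquad\text{for all }r\in I_0\text{ and all }m,$$
because these equations are defined over $k_{I_0}$ and hold on $Z$. By Lemma 2.3, applied to $\mu'$ and $f'[I_0]$, the solutions with $u=0$ form a space of dimension at most $\tau/(24L)\le0.4L$. Hence,
$$\dim\mathcal B_{I_0}\le D+0.4L.\tag{4.4}$$

Start with $I=I_0$. Whenever adding one or two indices to $I$ makes $\mathcal B_I$ smaller, add them. By (4.3) and (4.4), this process stops after at most $L/2$ steps, with $|I|\le27L$. The final subspace $\mathcal B=\mathcal B_I$ has the following property:

$(\ast)$ *For any indices $r,r'$, a linear functional that is defined over $k_{I\cup\{r,r'\}}$ and vanishes on $Z$ also vanishes on $\mathcal B$.*

*Step 3: extending one argument at a time.* Let $\Delta$ be a trilinear difference form, with its arguments in any order. Let $b,b'$ range over a basis of $\mathcal B$ defined over $k_I$.

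- Applying $(\ast)$ to $\Delta(z_r,z_{r'},\cdot)$ gives $\Delta(Z,Z,\mathcal B)=0$.
- We can then apply $(\ast)$ to $\Delta(z_r,\cdot,b)$, which gives $\Delta(Z,\mathcal B,\mathcal B)=0$.
- Finally, applying $(\ast)$ to $\Delta(\cdot,b',b)$ gives $\Delta(\mathcal B,\mathcal B,\mathcal B)=0$.

The bilinear difference forms are handled in the same way. Thus, all difference forms vanish on $Z+\mathcal B$. By (4.3), the first projection of this space has codimension at most $0.1L\le(L-3)/8$, as required. ∎

## 5. Discussion and future work

We have shown that the uniform distribution is a worst case for cryo-EM, although the images cannot be re-randomized. Next, we describe the limits of these results.

**The number of shells.** The constants $9$ and $120$ are not optimized. For an unknown distribution and no prior, our argument leaves open the range $R<\min\{(L+1)^2,120L\}$. We do not know whether a bounded number of shells suffices there.

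**Stability.** Our results concern the exponent of $\sigma$. The constants in the sample complexity depend on $f$ and $\mu$, and must deteriorate as $\mu$ concentrates on $L$ axes. It would be useful to bound them in terms of the smallest eigenvalue of $G_L$.

**Algorithms.** The estimator in Corollary 4.3 is not computationally efficient. Designing a polynomial-time method that succeeds under every admissible distribution remains open.

## Appendix A. Dense sets of degrees

**Lemma A.1.** *Let $S\subset\{1,\dots,L\}$ omit at most $s$ elements, where $L\ge5s+3$. Call $(a,b,a+b)$ a triple if its entries belong to $S$.*

1. *Any $a,a'\in S$ belong to triples that have an entry in common.*
2. *Every $c$ with $2s+2\le c\le L$ is a sum of two elements of $S$. For every $0\le c\le2s+1$, there is $b\le2s+1$ with $b,b+c\in S$.*
3. *Let $L\ge8s+3$. If $\lambda:S\to\{\pm1\}$ satisfies $\lambda_a\lambda_b=\lambda_{a+b}$ on all triples, then $\lambda_a=\epsilon^a$ for a sign $\epsilon$.*

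*Proof.* For (1), choose $b\in S$ with $|a-b|,|a'-b|\in S$. These conditions exclude at most $s+2(2s+1)<L$ values of $b$.

In each case of (2), there are at least $2s+1$ candidates, and at most $2s$ are excluded.

For (3), put $S_0=S\cup\{0\}$ and $\lambda_0=1$. Then $\lambda_x\lambda_z=\lambda_{|x-z|}$ whenever the three indices belong to $S_0$. Let $1\le d\le L-6s$, and suppose that $x,x+d,y,y+d\in S_0$. Among the $L-d+1>6s$ integers $z\in[0,L-d]$, there is one with
$$z,\ z+d,\ |z-x|,\ |z-y|\in S_0 .$$
It gives $\lambda_x\lambda_{x+d}=\lambda_z\lambda_{z+d}=\lambda_y\lambda_{y+d}$. Denote this common value by $\epsilon_d$.

If $d+1\le L-6s$, choosing $x$ with $x,x+d,x+d+1\in S_0$ gives $\epsilon_{d+1}=\epsilon_d\epsilon_1$. Hence, $\lambda_a=\lambda_0\lambda_a=\epsilon_1^a$ for all $a\in S$ with $a\le L-6s$. Every larger element of $S$ is a sum of two smaller ones by (2), so the claim follows by induction. ∎
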